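# When a stability certificate also certifies learning: Convex classes of gradient-bounded policies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jin and Lavaei use one semidefinite program to certify the stability of all policies whose partial derivatives lie in a given box. We ask whether this program also governs the local optima of the learning problem. We consider continuous-time linear plants and costs that are quadratic in the actions, with a diagonal weight, but possibly nonconvex in the state. Each agent searches a convex set of policies in the box, and the optimal policy is among those searched. If the program is feasible for the box enlarged by $\sqrt2$, then every stationary point is globally optimal. This factor cannot be reduced in general, and it is not needed for linear policies. Conversely, for every plant, if the box exceeds the largest certified size by a factor greater than $\sqrt{\pi/2}$, then some cost, disturbance and convex class produce a strict suboptimal local minimum. The certificate therefore locates the onset of spurious optima up to universal constants.

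**Key words.** Reinforcement learning, policy gradient, gradient dominance, robust control, decentralized control

## 1. Introduction

Constraining a policy can make reinforcement learning (RL) safe, but it can also create local optima. These may occur even when the constrained class contains the optimal policy [4]. A designer who imposes a safety constraint therefore needs to know whether local search can still succeed inside it.

We study this question for the safety sets of Jin and Lavaei [9]. Consider the plant
$$\dot x=Ax+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m,$$
subject to additive disturbances, where agent $i$ chooses the action $u_i=\pi_i(x)$. The safety set confines each partial derivative $\partial_j\pi_i$ to an interval. The midpoints of these intervals form a linear feedback, which we absorb into $A$. We assume that the resulting $A$ is Hurwitz, as the certificate requires. Given a matrix $\xi\ge0$ with no zero row and a radius $r>0$, put
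$$\mathcal K_r=\{K:\ |K_{ij}|\le r\xi_{ij}\},\qquad \mathcal P_r=\{\pi\in C^1:\ \pi(0)=0,\ \nabla\pi(x)\in\mathcal K_r\ \text{for all }x\}.$$
Agent $i$ *observes* $x_j$ if $\xi_{ij}>0$. The semidefinite program (SDP) of [9] certifies the stability of $\mathcal P_r$ for all $r$ below a computable radius $r_{\rm cert}$.

Jin and Lavaei report that regulating the gradients also made training more reliable in their experiments. Their theorems concern only the stability of the plant. We ask whether $r_{\rm cert}$ also says where learning can get stuck.

Throughout, a *task* has a cost that is quadratic in the actions, with a diagonal weight. Section 2.1 gives the precise definition.

**Definition 1.1 (Trap).** An *architecture* is a set $\Pi=\Pi_1\times\dots\times\Pi_m\subseteq\mathcal P_r$ with each $\Pi_i$ convex. Suppose that $\Pi$ contains the optimal policy of a task. A *trap* is a suboptimal policy that is a first-order stationary point of the cost over $\Pi$. We write $r_{\rm trap}$ for the infimum of the radii $r$ at which some task and some architecture have a trap.

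Examples of architectures are $\mathcal P_r$ itself, its linear members, and its members that are networks with fixed hidden layers. Each agent may also search the convex hull of any family of admissible networks. Gradient descent on hidden-layer weights is not covered.

Let $\beta=\sqrt{\pi/2}\approx1.2533$. In the rest of the paper, $\pi$ always denotes a policy.

**Theorem 1.2 (Main result).** *For every Hurwitz $A$ and all $B$ and $\xi$ as above,*
$$\frac{r_{\rm cert}}{\sqrt2}\ \le\ r_{\rm trap}\ \le\ \beta\,r_{\rm cert}.$$
*The lower bound is attained by a plant with two states and two agents. If each agent observes one coordinate, $\beta$ can be replaced by $1$. If, moreover, these coordinates are distinct and the architecture consists of all linear policies in $\mathcal P_r$, then traps begin exactly at $r_{\rm cert}$.*

The result has three notable features:

- **(a)** The constants do not depend on the numbers of states and agents, or on the communication pattern.
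- **(b)** The optimal policy may be nonlinear and may lie anywhere in the safety set, so the test uses only the plant and the box.
- **(c)** There is no analogous two-sided bound for the stability of time-invariant policies, for which the same SDP can be arbitrarily conservative (Section 4.2).

Under a larger margin, we also obtain an approximation guarantee when the optimum lies in the safety set but outside the architecture.

Section 2 defines the learning problem and reviews the certificate and earlier work. Section 3 proves the bounds, Section 4 works out three examples, and Section 5 concludes.

## 2. Preliminary

### 2.1. Policy optimization

An *environment* consists of a horizon $T\in(0,\infty]$, a discount rate $\rho\ge0$, and a random continuous path $w$. The state under a policy $\pi$ solves
$$x_\pi(t)=w(t)+\int_0^t\big(Ax_\pi+B\pi(x_\pi)\big)\,ds. \tag{2.1}$$
This model includes random initial states, process noise and additive exploration. Signals are measured in the Hilbert space $\mathcal H$ with inner product
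$$\langle f,g\rangle=\mathbb E\int_0^Te^{-\rho t}f(t)^\top g(t)\,dt .$$
For a positive diagonal matrix $\Lambda$, we write $\langle f,g\rangle_\Lambda=\langle\Lambda f,g\rangle$. We assume that the trajectory $x_0$ of the zero policy belongs to $\mathcal H$. When $r\ge r_{\rm cert}$, we consider only finite horizons.

Consider a running cost
$$\ell(x,u)=u^\top Ru+u^\top\ell_1(x)+\ell_0(x),$$
where $R$ is positive and diagonal. Suppose that $w(t)=x(0)+\Sigma b(t)$ for a Brownian motion $b$, and that $V$ is a classical solution of
$$\rho V=\min_u\Big\{\ell(x,u)+\nabla V^\top(Ax+Bu)+\tfrac12\operatorname{tr}(\Sigma\Sigma^\top\nabla^2V)\Big\},$$
with minimizer $\pi^\star(x)$. The expression in braces then equals $\rho V+(u-\pi^\star)^\top R(u-\pi^\star)$.

Take the terminal cost $V$ if $T<\infty$. Under the usual integrability and transversality conditions, Itô's formula shows that the expected cost of $\pi$ exceeds that of $\pi^\star$ by the *regret*
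$$\mathcal R(\pi)=\big\|\pi(x_\pi)-\pi^\star(x_\pi)\big\|_R^2. \tag{2.2}$$
In an arbitrary environment, (2.2) is also the expected cost for $\ell=(u-\pi^\star(x))^\top R(u-\pi^\star(x))$.

Our analysis uses only (2.2). Accordingly, a *task* is an environment together with $R$ and $\pi^\star$. The regret is generally nonconvex, because $x_\pi$ depends on $\pi$.

Write $D\mathcal R(\pi)[\delta]$ for the one-sided derivative in the direction $\delta$, and set
$$\operatorname{gap}(\pi)=\sup_{\tilde\pi\in\Pi}\ -D\mathcal R(\pi)[\tilde\pi-\pi]\ \ge0 .$$
The policy $\pi\in\Pi$ is *stationary* if $\operatorname{gap}(\pi)=0$.

### 2.2. Overview of the stability certificate

Let $q=(q_{ij})$ be indexed by the pairs with $\xi_{ij}>0$, and let $(Wq)_i=\sum_jq_{ij}$. The condition $\mathrm{SDP}(r)$ asks for $P\succeq0$ and $\lambda_{ij}\ge0$ such that
$$2x^\top P(Ax+BWq)+\sum_{i,j}\lambda_{ij}\big(r^2\xi_{ij}^2x_j^2-q_{ij}^2\big)<0\quad\text{for all }(x,q)\ne0. \tag{2.3}$$
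This is the linear-plant condition of [9], with the $L_2$ gain left free, the intervals centered, and the intervals of zero width eliminated.

Setting $x=0$ shows that $\lambda_{ij}>0$. Setting $q=0$ shows that every symmetric solution $P$ is positive definite, since $A$ is Hurwitz. Feasibility is preserved when $r$ is decreased or slightly increased. Hence $\mathrm{SDP}(r)$ is feasible exactly when $r<r_{\rm cert}$, for some $r_{\rm cert}\in(0,\infty]$.

### 2.3. Related work

Fazel, Ge, Kakade and Mesbahi [5] proved gradient dominance for the linear quadratic regulator over all stabilizing linear policies. For nearly linear-quadratic problems in discrete time, Qu et al. [12] and Han, Razaviyayn and Xu [7] obtain convergence from a suitable initialization. The latter work allows nonlinear policies with fixed features. It proves local strong convexity when the features and their Jacobians have sufficiently small Lipschitz constants.

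Guarantees for general policy classes usually require exact or approximate closure under policy improvement, or a related approximation condition, together with coverage of the state space [1, 4, 13]. Bhandari and Russo [4] show that containing the optimum suffices for nonstationary finite-horizon classes, but not in general. Sherman, Koren and Mansour [16] derive convergence rates after replacing closure by the *assumption* that the regret is bounded by a multiple of the gap, up to an additive error. Theorem 3.3 proves such an inequality from a matrix test, with no closure or coverage condition. Unlike several of these works, we do not study sample complexity.

The closest precedent for our method is due to Bazanella, Gevers, Mišković and Anderson [2]. For single-loop linear model-reference control, they derive convergence of gradient descent from the positive realness of a ratio of sensitivity functions. Related conditions occur in system identification [8, 11]. Our operator $S$ in (3.2) is a time-varying, multivariable form of that ratio. A conditional star-convexity result for gain-scheduled regulators appears in [14]. We treat nonlinear policies and several agents, and we prove a converse for every plant.

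The necessity analysis in [9] follows the theory of structured time-varying uncertainty [15] and enlarges the policy class to operators with memory. Our converse uses only smooth, memoryless, time-invariant policies. It borrows the Gaussian sampling of a dual solution from the matrix cube theorem [3].

## 3. Main results

We first compute the derivative of the regret, then use it to exclude traps, and finally construct traps where the certificate fails.

### 3.1. Sensitivity of the regret

Define $y=Gh$ by $\dot y=Ay+Bh$, $y(0)=0$. This operator is bounded on $\mathcal H$. A *gain* is a measurable $\mathcal K_r$-valued function of time and of the random outcome. It acts on signals by multiplication.

**Lemma 3.1.** *Let $(P,\lambda)$ solve $\mathrm{SDP}(\bar r)$. Put $\theta=r/\bar r$ and $\Lambda_i=(\sum_j\lambda_{ij}^{-1})^{-1}$. Then*
$$\sum_i\Lambda_i\Big(r\sum_j\xi_{ij}\|(Gh)_j\|\Big)^2\le\theta^2\|h\|_\Lambda^2\qquad\text{for all }h\in\mathcal H. \tag{3.1}$$
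*In particular, $\|KGh\|_\Lambda\le\theta\|h\|_\Lambda$ for every gain $K$.*

*Proof.* Let $y=Gh$ and $q_{ij}=\Lambda_ih_i/\lambda_{ij}$. Then $Wq=h$ and $\sum_j\lambda_{ij}q_{ij}^2=\Lambda_ih_i^2$, so (2.3) gives
$$\frac{d}{dt}\,y^\top Py+\bar r^2\sum_{i,j}\lambda_{ij}\xi_{ij}^2y_j^2\le h^\top\Lambda h .$$
Multiply by $e^{-\rho t}$, integrate, and take expectations. The first term contributes a nonnegative amount, since $y(0)=0$, $P\succeq0$ and $\rho\ge0$. The Cauchy–Schwarz inequality
$$\Lambda_i\Big(\sum_j\xi_{ij}\|y_j\|\Big)^2\le\sum_j\lambda_{ij}\xi_{ij}^2\|y_j\|^2$$
now yields (3.1). The last assertion follows from $\|(Ky)_i\|\le r\sum_j\xi_{ij}\|y_j\|$. ∎

The action $u=\pi(x_\pi)$ solves $u=\pi(x_0+Gu)$. Moreover, $\pi(\tilde x)-\pi(x)=K(\tilde x-x)$, where the *secant* $K=\int_0^1\nabla\pi(x+s(\tilde x-x))\,ds$ is a gain.

It follows that all closed-loop signals belong to $\mathcal H$, and that $(I-KG)^{-1}$ is bounded uniformly over gains. For $r<r_{\rm cert}$, this is the contraction principle with Lemma 3.1. For $T<\infty$, it is Gronwall's inequality.

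For two gains $K$ and $K_\star$, define
$$S=(I-K_\star G)(I-KG)^{-1}. \tag{3.2}$$

**Lemma 3.2.** *(i) If $K$ and $K_\star$ converge almost everywhere along a sequence of gains, then $S$ converges strongly.*

*(ii) Let $\pi,\tilde\pi,\pi^\star\in\mathcal P_r$. Put $x=x_\pi$, $v=(\pi-\pi^\star)(x)$, $K=\nabla\pi(x)$ and $K_\star=\nabla\pi^\star(x)$. Then*
$$D\mathcal R(\pi)[\tilde\pi-\pi]=2\big\langle v,\ S\,(\tilde\pi-\pi)(x)\big\rangle_R. \tag{3.3}$$

*Proof.* The multiplication operators in (i) converge strongly by dominated convergence. The claim follows from the uniform bound on the inverses and the identity
$$(I-K'G)^{-1}-(I-KG)^{-1}=(I-K'G)^{-1}(K'-K)G(I-KG)^{-1}.$$

For (ii), let $\delta=\tilde\pi-\pi$. Denote the signals of $\pi+\epsilon\delta$ by $x^\epsilon,u^\epsilon,v^\epsilon$. Let $K^\epsilon$ and $K_\star^\epsilon$ be the secants of $\pi+\epsilon\delta$ and $\pi^\star$ between $x$ and $x^\epsilon$. Since $x^\epsilon-x=G(u^\epsilon-u)$, we have
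$$(I-K^\epsilon G)(u^\epsilon-u)=\epsilon\,\delta(x),\qquad v^\epsilon-v=(I-K_\star^\epsilon G)(u^\epsilon-u). \tag{3.4}$$
The first identity gives $x^\epsilon\to x$ in $\mathcal H$. Every sequence $\epsilon\downarrow0$ therefore has a subsequence along which $K^\epsilon\to K$ and $K^\epsilon_\star\to K_\star$ almost everywhere. By (i), $(v^\epsilon-v)/\epsilon\to S\delta(x)$ in $\mathcal H$, which proves (3.3). ∎

Formula (3.3) is additive over the agents. Thus any policy that no single agent can improve is stationary.

### 3.2. Safety sets without traps

Fix a solution of $\mathrm{SDP}(\bar r)$, and let $\theta$ and $\Lambda$ be as in Lemma 3.1. After rescaling $(P,\lambda)$, we may assume
$$R\preceq\Lambda\preceq\kappa R,\qquad \kappa=\frac{\max_i\Lambda_i/R_i}{\min_i\Lambda_i/R_i}.$$
For a single agent, $\kappa=1$.

The certificate controls the $\Lambda$-norm, whereas the regret uses the $R$-norm. We reconcile them by moving the agents toward the optimum at different speeds, chosen from the multipliers. As a result, the threshold on $\theta$ does not depend on $R$.

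**Theorem 3.3.** *Assume that $\theta<1/\sqrt2$ and that the architecture $\Pi\subseteq\mathcal P_r$ contains $\pi^\star$. Then every $\pi\in\Pi$ satisfies*
$$\mathcal R(\pi)\le C\operatorname{gap}(\pi),\qquad C=\kappa\,\frac{1-\theta^2}{1-2\theta^2}. \tag{3.5}$$
*In particular, there are no traps when $r<r_{\rm cert}/\sqrt2$.*

*Proof.* The diagonal entries of $R\Lambda^{-1}$ lie in $(0,1]$, so
$$\tilde\pi=\pi+R\Lambda^{-1}(\pi^\star-\pi)\in\Pi .$$
With $f=R\Lambda^{-1}v$, formula (3.3) gives $\operatorname{gap}(\pi)\ge2\langle f,Sf\rangle_\Lambda$.

Put $h=(I-KG)^{-1}f$. By Lemma 3.1, both $\|h-f\|_\Lambda$ and $\|h-Sf\|_\Lambda$ are at most $\theta\|h\|_\Lambda$. Therefore
$$
\begin{aligned}
2\langle f,Sf\rangle_\Lambda
&=\|f\|_\Lambda^2+\|h\|_\Lambda^2-\|h-f\|_\Lambda^2-2\langle f,h-Sf\rangle_\Lambda\\
&\ge\|f\|_\Lambda^2+(1-\theta^2)\|h\|_\Lambda^2-2\theta\|f\|_\Lambda\|h\|_\Lambda\\
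&\ge\frac{1-2\theta^2}{1-\theta^2}\,\|f\|_\Lambda^2,
\end{aligned}
$$
where the last step minimizes over $\|h\|_\Lambda$. Finally,
$$\|f\|_\Lambda^2=\sum_i\frac{R_i^2}{\Lambda_i}\|v_i\|^2\ge\frac{\mathcal R(\pi)}{\kappa}.\qquad∎$$

Inequality (3.5) gives a rate for the conditional gradient method, which underlies conservative policy iteration [10].

**Corollary 3.4.** *In the setting of Theorem 3.3, suppose that some $L\ge\mathcal R(\pi^0)$ satisfies*
$$\mathcal R(\pi+\tau(\tilde\pi-\pi))\le\mathcal R(\pi)+\tau D\mathcal R(\pi)[\tilde\pi-\pi]+\tfrac L2\tau^2$$
*for all $\pi,\tilde\pi\in\Pi$ and $\tau\in[0,1]$. Starting from $\pi^0\in\Pi$, let $\pi^{k+1}$ be obtained by exact line search from $\pi^k$ toward a policy attaining $\operatorname{gap}(\pi^k)$. Then $\mathcal R(\pi^k)\le2C^2L/k$.*

*Proof.* The values $a_k=\mathcal R(\pi^k)$ are nonincreasing and $C\ge1$, so the step $\tau=a_k/(CL)$ is admissible. It gives $a_{k+1}\le a_k-a_k^2/(2C^2L)$. Hence $1/a_{k+1}\ge1/a_k+1/(2C^2L)$ as long as these values are positive. ∎

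For linear policies, no margin is needed. The reason is specific to entrywise bounds: for two matrices in $\mathcal K_r$, the absolute values of the half-sum and the half-difference add up to at most $r\xi$.

**Theorem 3.5.** *Let $r<r_{\rm cert}$, and suppose that $\pi^\star$ is linear and belongs to the architecture $\Pi\subseteq\mathcal P_r$. Then no linear policy in $\Pi$ is a trap.*

*Proof.* Let $\pi\in\Pi$ be linear with $v\ne0$. The gains $K$ and $K_\star$ are now constant. Put $\mathcal I=\{i:v_i\ne0\}$ and define
$$N_{ij}=\langle v_ie_i,\ S(v_je_j)\rangle,\qquad i,j\in\mathcal I,$$
where $e_i$ is the $i$th coordinate vector.

Take $0\ne z\in\mathbb R^{\mathcal I}$. Set $f=\sum_jz_jv_je_j$, $h=(I-KG)^{-1}f$ and $y=Gh$. Since $h\ne0$, inequality (3.1) with $\theta<1$ provides an index $i$ such that
$$r\sum_j\xi_{ij}\|y_j\|<\|h_i\|.$$
The matrices $K^\pm=(K\pm K_\star)/2$ satisfy $|K^+_{ij}|+|K^-_{ij}|\le r\xi_{ij}$. As they are constant, it follows that
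$$\|(K^+y)_i\|+\|(K^-y)_i\|<\|h_i\|.$$
Since $f=h-K^+y-K^-y$ and $Sf=h-K^+y+K^-y$, we obtain
$$\langle f_i,(Sf)_i\rangle=\|h_i-(K^+y)_i\|^2-\|(K^-y)_i\|^2>0 .$$
Thus $i\in\mathcal I$ and $z_i(Nz)_i>0$.

A matrix for which every $z\ne0$ has such an index is a P-matrix, and every P-matrix admits a vector $d>0$ with $Nd>0$ [6]. Scale $d$ so that its entries are at most $1$, and move each agent $i\in\mathcal I$ in the direction $d_i(\pi^\star_i-\pi_i)$. By (3.3), the derivative of the regret is $-2\sum_{i\in\mathcal I}R_i(Nd)_i<0$. ∎

### 3.3. Extension to restricted architectures and nonlinear plants

In decentralized control, the optimal policy often uses observations that the agents lack. We can then certify a box that contains $\pi^\star$ and search a sparser class within it. The next result compares a stationary point with the best policy of that class.

**Theorem 3.6.** *Let $\pi^\star\in\mathcal P_r$, and let $\Pi\subseteq\mathcal P_r$ be any architecture, not necessarily containing $\pi^\star$. Suppose that $\sqrt\kappa\,\theta=\sin\alpha$ with $0\le\alpha<22.5^\circ$. Then every stationary point $\pi$ satisfies*
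$$\mathcal R(\pi)\le\frac{1}{\cos^24\alpha}\ \inf_{\tilde\pi\in\Pi}\mathcal R(\tilde\pi).$$

*Proof.* Measure norms and angles with $\langle\cdot,\cdot\rangle_R$. Lemma 3.1 gives $\|KG\|\le\sin\alpha$ for every gain $K$. Hence $I-KG$ and its inverse turn each nonzero signal through an angle of at most $\alpha$.

Fix $\tilde\pi\in\Pi$ and let $\tilde v=(\tilde\pi-\pi^\star)(x_{\tilde\pi})$. We may assume that $v$ and $p=\tilde v-v$ are nonzero. By (3.4) with $\epsilon=1$,
$$S\,(\tilde\pi-\pi)(x)=(I-K_\star G)(I-KG)^{-1}(I-K^1G)(I-K^1_\star G)^{-1}p .$$
This signal makes an angle of at most $4\alpha$ with $p$. By stationarity and (3.3), it makes an angle of at least $90^\circ$ with $-v$. The angle between $p$ and $-v$ is therefore at least $90^\circ-4\alpha$, and
$$\|\tilde v\|_R=\|p-(-v)\|_R\ge\cos(4\alpha)\,\|v\|_R.\qquad∎$$

**Proposition 3.7.** *Add a $C^1$ term $g(x)$ to the drift, with $\nabla g(x)$ in a compact convex set $\mathcal F$ for all $x$. Suppose that one pair $(P,\lambda)$ solves $\mathrm{SDP}(\bar r)$ for all matrices $A+F$, $F\in\mathcal F$. Then Theorem 3.3, Corollary 3.4 and Theorem 3.6 remain valid, with $\theta$ and $\kappa$ computed from this pair.*

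*Proof.* For a measurable $\mathcal F$-valued function $F$, define $G_F$ as $G$ was defined, with $A+F(t)$ in place of $A$. Lemma 3.1 holds for each $G_F$. The common Lyapunov matrix $P$ makes these systems uniformly exponentially stable.

Two trajectories in the same environment satisfy $\tilde x-x=G_F(\tilde u-u)$, where $F$ is a secant of $g$. This gives the contraction argument and (3.4).

If $F^k\to F$ almost everywhere, then $z=(G_{F^k}-G_F)h$ solves
$$\dot z=(A+F^k)z+(F^k-F)G_Fh,\qquad z(0)=0,$$
so $z\to0$ in $\mathcal H$. Thus (3.3) holds with $G_{\nabla g(x)}$ in place of $G$. The remaining proofs use only (3.3), (3.4) and the norm bound on each product $KG_F$. ∎

### 3.4. Analysis of conservatism of the learning certificate

We return to linear plants and take $T<\infty$, $\rho=0$ and $R=I$. The plan is to extract a signal from the dual of the SDP, show that $S$ reverses it for each agent involved, and realize it by actual policies.

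Write $\sigma(\cdot)$ for standard deviation, $\dagger$ for the adjoint on $\mathcal H$, and
$$s_i(z)=r\sum_j\xi_{ij}|z_j| .$$

**Lemma 3.8.** *If $r_{\rm cert}<\infty$, there is a centered stationary Gaussian process $(y,h)$, depending linearly on $y(0)$, such that $\dot y=Ay+Bh$, $h\ne0$, and*
$$\sigma(h_i)\le r_{\rm cert}\sum_j\xi_{ij}\,\sigma(y_j)\qquad\text{for all }i. \tag{3.6}$$

*Proof.* At $r=r_{\rm cert}$, the quadratic forms in (2.3), with $P$ symmetric and $\lambda\ge0$, constitute a convex cone containing no negative definite form. By separation, some nonzero $Z\succeq0$ has nonnegative inner product with every member of this cone.

Let $(\eta,q)$ be centered Gaussian with covariance $Z$, and let $X$ be the covariance of $\eta$. Varying $\lambda$ gives
$$\sigma(q_{ij})\le r_{\rm cert}\,\xi_{ij}\,\sigma(\eta_j),$$
so $X\ne0$. Write $\mathbb E[Wq\mid\eta]=F\eta$. Varying $P$ gives
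$$(A+BF)X+X(A+BF)^\top=0 .$$
Hence $y(t)=e^{(A+BF)t}\eta$ and $h=Fy$ are stationary. Conditional expectation does not increase variance, so the triangle inequality gives (3.6). If $h=0$, then $AX+XA^\top=0$. This forces $X=0$, a contradiction. ∎

The dual solution will give inequalities for $S$, whereas stationarity involves $S^\dagger$. The next lemma passes from one to the other.

**Lemma 3.9.** *Suppose that $f\ne0$ and $\langle f_i,(Sf)_i\rangle<0$ whenever $f_i\ne0$. Then there are constants $z_i$ such that the signal $v$ with components $v_i=z_if_i$ is nonzero and satisfies $\langle v_i,(S^\dagger v)_i\rangle<0$ whenever $v_i\ne0$.*

*Proof.* On the indices with $f_i\ne0$, put $N_{ij}=\langle f_ie_i,S(f_je_j)\rangle$. The row sums of $N$ are negative, so $(N+\Gamma)\mathbf 1=0$ for a positive diagonal matrix $\Gamma$. Choose $z\ne0$ with $(N+\Gamma)^\top z=0$. Then
$$\langle v_j,(S^\dagger v)_j\rangle=z_j(N^\top z)_j=-\Gamma_{jj}z_j^2.\qquad∎$$

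**Lemma 3.10.** *On a finite probability space, suppose that a signal $h$, gains $K,K_\star$ and a nonempty set $\mathcal I$ of agents satisfy*
$$\big\langle(h-KGh)_i,\ (h-K_\star Gh)_i\big\rangle<0\qquad\text{for }i\in\mathcal I. \tag{3.7}$$
*Suppose also that $h_i$ and the $i$th rows of $K$ and $K_\star$ vanish for $i\notin\mathcal I$. Then some task and some architecture in $\mathcal P_r$, with at most one parameter per agent, have a trap that is a strict local minimum.*

*Proof.* **Step 1: strict inequalities for the adjoint.** Apply Lemma 3.9 to $f=h-KGh$ to obtain $v$. The signal $p=S^\dagger v$ is the unique solution of
$$p-G^\dagger K^\top p=v-G^\dagger K_\star^\top v .$$
If $i\in\mathcal I$ and $v_i=p_i=0$, set the $i$th rows of both gains to zero and remove $i$ from $\mathcal I$. This does not change $p$.

For the remaining $i\in\mathcal I$ with $v_i=0$, replace $v_i$ by $-\epsilon p_i$. The new value of $\langle v_i,(S^\dagger v)_i\rangle$ is $-\epsilon\|p_i\|^2+O(\epsilon^2)$. For small $\epsilon>0$, we therefore have
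$$\langle v,S(v_ie_i)\rangle<0\qquad\text{for all }i\in\mathcal I. \tag{3.8}$$
The set $\mathcal I$ is still nonempty. Outside it, the components of $v$ and the rows of both gains vanish.

By Lemma 3.2(i), the inequalities (3.8) survive approximation by step functions. We may thus assume that $(v,K,K_\star)$ is piecewise constant in time, with finitely many values $(v^k,K^k,K^k_\star)$, $k\ge1$.

**Step 2: the policies.** A smooth scalar function obeys the gradient bounds of agent $i$ exactly when it is $1$-Lipschitz for the seminorm $s_i$. Given a value $a$ and an admissible gradient $\zeta$, choose $M>|a|$ and clip $a+\zeta^\top z$ to the interval
$$\big[-(M-s_i(z))_+,\ (M-s_i(z))_+\big].$$
The result is $1$-Lipschitz for $s_i$ and equals $a+\zeta^\top z$ near $z=0$. Convolution with a narrow even mollifier preserves both properties. It produces a smooth bounded function that vanishes where $s_i(z)\ge M+1$.

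Translate such functions to the points $x^k=kb\mathbf 1$ and add them. Since $s_i(\mathbf 1)>0$, their supports are disjoint and avoid the origin when $b$ is large. We obtain smooth bounded policies $\pi,\pi^\star\in\mathcal P_r$, with zero components outside $\mathcal I$, such that
$$\pi(x^k)=v^k,\quad\nabla\pi(x^k)=K^k,\qquad\pi^\star(x^k)=0,\quad\nabla\pi^\star(x^k)=K_\star^k .$$

**Step 3: the environment.** Let $x(t)=x^k$ whenever the step functions take their $k$th value. Make this path continuous by linear interpolation on short intervals around the switching times. Define $w$ by (2.1), so that $x=x_\pi$.

As the intervals shrink, the triple
$$\big((\pi-\pi^\star)(x),\ \nabla\pi(x),\ \nabla\pi^\star(x)\big)$$
converges boundedly and almost everywhere to $(v,K,K_\star)$. For sufficiently short intervals, it therefore satisfies (3.8).

**Step 4: the architecture.** Let
$$\Pi_i=\{\pi_i+\tau_i(\pi^\star_i-\pi_i):0\le\tau_i\le1\}.$$
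The horizon and the probability space are finite and the policies are smooth, so the regret is a $C^1$ function of $\tau\in[0,1]^{\mathcal I}$. By (3.3) and (3.8), all its partial derivatives at $\tau=0$ are positive. Hence $\pi$ is a strict local minimum. Its regret is positive by (3.8), while $\pi^\star\in\Pi$ has regret zero. ∎

**Theorem 3.11.** *If $r>\beta r_{\rm cert}$, then some task and some architecture in $\mathcal P_r$ have a trap that is a strict local minimum. If each agent observes one coordinate, the same holds for $r>r_{\rm cert}$.*

*Proof.* Take $(y,h)$ from Lemma 3.8, and let $\mathcal I=\{i:\sigma(h_i)>0\}$. Since $\mathbb E|y_j|=\sigma(y_j)/\beta$, inequality (3.6) gives
$$\big(\mathbb E\,s_i(y)^2\big)^{1/2}\ge\frac r\beta\sum_j\xi_{ij}\sigma(y_j)>\sigma(h_i)\qquad\text{for }i\in\mathcal I .$$
If the sum has only one term, the first inequality holds without the factor $1/\beta$.

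Now $Gh=y-e^{At}y(0)$, and the norm of the transient $e^{At}y(0)$ is bounded independently of $T$. For large $T$, we therefore have
$$\|s_i(Gh)\|>\|h_i\|\qquad\text{for }i\in\mathcal I.$$
By the law of large numbers, these inequalities persist when the law of $y(0)$ is replaced by a suitable finite sample. For this sample we still have $h_i=0$ outside $\mathcal I$.

Set $K_{ij}=r\xi_{ij}\operatorname{sgn}(Gh)_j$ for $i\in\mathcal I$, let the other rows vanish, and put $K_\star=-K$. The left side of (3.7) equals $\|h_i\|^2-\|s_i(Gh)\|^2<0$, so Lemma 3.10 applies. ∎

The architecture in Theorem 3.11 is built for the purpose. Under a fully decentralized pattern, traps also occur in the two most natural architectures, and with a quadratic cost.

**Theorem 3.12.** *Suppose that each agent observes one coordinate, that these coordinates are distinct, and that $r>r_{\rm cert}$. Let $K=r\xi$.*

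*(i) For some task with Gaussian $w$ and $\pi^\star(x)=-Kx$, the policy $\pi(x)=Kx$ is a trap for the architecture of all linear policies in $\mathcal P_r$.*

*(ii) If $A+BK$ is Hurwitz, the task can be chosen so that $\pi$ is a trap for the whole of $\mathcal P_r$.*

*Proof.* Here $S=(I+KG)(I-KG)^{-1}$. Take $(y,h)$ from Lemma 3.8. By (3.6), each agent satisfies either $\sigma((Ky)_i)>\sigma(h_i)$ or $h_i=(Ky)_i=0$. At least one agent is of the first kind, because $h\ne0$.

For (i), let $f=h-KGh$. Then
$$\langle f_i,(Sf)_i\rangle=\|h_i\|^2-\|(KGh)_i\|^2 .$$
For agents of the first kind, this is negative when $T$ is large. For the others, it equals $-\|f_i\|^2$.

For (ii), let $f=h-Ky$ instead. This signal is stationary and vanishes for agents of the second kind. From $\dot y=(A+BK)y+Bf$ we obtain
$$Sf=h+Ky-2Ke^{(A+BK)t}y(0).$$
Since $A+BK$ is Hurwitz,
$$\langle f_i,(Sf)_i\rangle=T\big(\sigma(h_i)^2-\sigma((Ky)_i)^2\big)+O(1).$$

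In both cases, Lemma 3.9 applies for large $T$. It gives $v\ne0$ such that $p=S^\dagger v$ satisfies $\langle p_i,v_i\rangle\le0$ for all $i$. Because the observed coordinates are distinct, we can choose $x$ as a linear function of $v$ with $2Kx=v$. Define $w$ by (2.1). Then $x=x_\pi$ and $\mathcal R(\pi)=\|v\|^2>0$.

Let $\tilde\pi\in\mathcal P_r$. Each $\pi_i$ has the largest permitted slope, so $(\tilde\pi-\pi)_i(x)=\psi_i(v_i)$, where $\psi_i(0)=0$ and $\psi_i'$ is bounded and nonpositive. By (3.3),
$$D\mathcal R(\pi)[\tilde\pi-\pi]=2\sum_i\langle p_i,\psi_i(v_i)\rangle .$$
If $\tilde\pi$ is linear, each $\psi_i'$ is constant and the sum is nonnegative. This proves (i).

In case (ii), $p$ and $v$ are centered and jointly Gaussian, and the law of $v(t)$ does not depend on $t$. Gaussian integration by parts at each time gives
$$\langle p_i,\psi_i(v_i)\rangle=\langle p_i,v_i\rangle\ \mathbb E\,\psi_i'(v_i(0))\ge0.\qquad∎$$

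Theorem 1.2 follows from Theorems 3.3, 3.5, 3.11 and 3.12, together with the example of Section 4.1.

## 4. Examples

### 4.1. Two agents for which the factor $\sqrt2$ is necessary

Take
$$A=-I,\qquad B=\begin{pmatrix}1&1\\1&-1\end{pmatrix},\qquad\xi=I .$$

**Stability certificate.** With $P=I$ and $\lambda_{ii}=2$, the form (2.3) equals $-(1-2r^2)|x|^2-|x-Bq|^2$. It is negative definite for $r<1/\sqrt2$. At $r=1/\sqrt2$, every form (2.3) vanishes when $Bx=\sqrt2x$ and $q=rx$. Hence $r_{\rm cert}=1/\sqrt2$.

**Learning.** Take two equally likely outcomes $k=1,2$. In outcome $k$, let $h=e_k$, so that $Gh=\varphi(t)Be_k$ with $\varphi(t)=1-e^{-t}$. Choose diagonal gains with
$$K_{kk}=(K_\star)_{kk}=rB_{kk},\qquad K_{ii}=-(K_\star)_{ii}=r\quad(i\ne k).$$
For either agent, the left side of (3.7) is
$$\frac12\int_0^T\big[(1-r\varphi)^2-r^2\varphi^2\big]dt=\frac T2(1-2r)+O(1).$$
Lemma 3.10 gives a trap for every $r>1/2$. Together with Theorem 3.3, this shows that
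$$r_{\rm trap}=\frac12=\frac{r_{\rm cert}}{\sqrt2}.$$
For $1/2<r<1/\sqrt2$, the safety set is certified and no linear architecture has a trap, yet some nonlinear architecture does.

### 4.2. A lightly damped oscillator

Consider $\ddot z+\epsilon\dot z+z=\pi(z)$, with $0<\epsilon<1$ and $|\pi'|\le r$.

**Stability certificate.** By the bounded real lemma,
$$r_{\rm cert}=\min_\omega|1-\omega^2+\mathrm i\epsilon\omega|=\epsilon\sqrt{1-\epsilon^2/4}.$$
However, every policy in $\mathcal P_r$ is globally asymptotically stabilizing when $r<1$. This follows from LaSalle's principle applied to $\frac12\dot z^2+\int_0^z(s-\pi(s))\,ds$. As a stability test for time-invariant policies, the SDP thus loses a factor of at least $1/\epsilon$.

**Learning.** By Theorem 3.12(ii), the whole class $\mathcal P_r$ has a trap for some task whenever $r_{\rm cert}<r<1$. Stability of all admissible policies therefore does not prevent traps. Here their onset follows the certified radius, far below the stability radius.

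### 4.3. A network with a nonconvex cost

Let $B=\xi=R=\Sigma=I$, $\rho>0$ and $T=\infty$. Let $A$ be any matrix with $A+A^\top\preceq-2I$, which allows arbitrarily strong skew-symmetric coupling. With $V(x)=\sum_i(1-\cos x_i)$, consider the cost
$$\ell(x,u)=|u|^2+\rho V-\nabla V^\top Ax+\tfrac14|\nabla V|^2-\tfrac12\Delta V .$$
By Section 2.1, its optimal policy is $\pi^\star_i(x)=-\frac12\sin x_i$, which belongs to $\mathcal P_{1/2}$.

The pair $P=I$, $\lambda_{ii}=1$ solves $\mathrm{SDP}(\bar r)$ for all $\bar r<1$, with $\kappa=1$. Letting $\bar r\uparrow1$ in Theorem 3.3 gives
$$\mathcal R(\pi)\le\tfrac32\operatorname{gap}(\pi)$$
on every architecture in $\mathcal P_{1/2}$ that contains $\pi^\star$. The constant does not depend on the number of agents, the coupling or the discount rate.

## 5. Conclusions

For linear plants, costs that are quadratic in the actions with a diagonal weight, and convex architectures containing the optimum, the radius certified by the SDP of Jin and Lavaei determines the worst-case onset of spurious stationary points within the factors $1/\sqrt2$ and $\beta$. Below the lower threshold, the multipliers of the program give a descent direction and a gradient dominance constant.

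The factor $1/\sqrt2$ is optimal. We have not determined whether $\beta$ can be lowered to $1$ for every communication pattern, nor the best margin in Theorem 3.6. The effects of training hidden layers and of estimating gradients from samples also remain open.
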